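# Imputation with Incomplete and Ill-Conditioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning to fill in the missing entries of a $d$-dimensional vector from $n$ records that are themselves incomplete. Each entry is observed independently with probability $p$, and the learner competes with the best linear imputer for every pattern of observed entries. Known guarantees require structure such as low rank, or a number of records polynomial in the condition number of the covariance. We show that neither is needed. For Gaussian data, with $p\ge 1/d$ bounded away from one, the minimax excess error per entry is

$$\min\{1,\ \sqrt{d/n},\ d/(np)\}$$

up to factors polylogarithmic in $n$, $d$ and the inverse of the smallest eigenvalue. We attain this rate in polynomial time. The main tool is an inequality that bounds imputation error by the divergence between the laws of the observed data, for every pair of covariances with bounded diagonal. We also prove a slower rate for arbitrary bounded data, with no dependence on the condition number.

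## 1 Introduction

Imputation is a routine step in the analysis of medical records, surveys and sensor data. The classical method fits a covariance matrix and replaces the missing entries by their Gaussian conditional mean (Buck, 1960; Dempster et al., 1977). The covariance must usually be learned from the same incomplete records. If a constant fraction of entries is missing at random, a polynomially large sample typically contains no complete record, and no pattern of observed entries occurs twice. This work asks how many such records are needed to impute almost as well as an oracle that knows the covariance.

The difficulty comes from small eigenvalues. Let $X_1,X_3$ be independent standard Gaussians, and let $X_2=X_1+\epsilon X_3$. The oracle recovers $X_3$ exactly from the other two entries, however small $\epsilon$ is. A covariance estimate with additive error much larger than $\epsilon$ can miss this relation, and ridge regularization can erase it. In high dimension, such relations may involve many entries and appear at many scales. Two examples show where this matters.

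**Clinical Panels.** Laboratory panels contain totals, components and derived indices, which obey nearly exact linear relations. These relations make accurate imputation possible, and they also make the covariance nearly singular. Can they be exploited when every patient has a different subset of the panel?

**Undersampled Imaging.** A scanner may record a random subset of the coefficients of each image in an orthonormal basis. Reconstructing the image amounts to imputing the other coefficients, and fully sampled training images may be unavailable. How many more scans does the learner need because its training scans are undersampled?

Our answer rests on one observation: **a covariance that explains the observed entries also imputes the missing ones**. This holds even when the sample is far too small to estimate the covariance in relative error.

We make three contributions. First, we bound excess imputation error by an observed-data Kullback–Leibler divergence, with a factor that is independent of the spectrum (Proposition 1). Second, we construct a polynomial-time algorithm that makes this divergence small (Theorems 1 and 2), and show that the resulting imputation rate is minimax optimal up to logarithms (Theorem 3). For constant $p$, this is the rate $d/n$ that is unavoidable even with complete training records. Third, we show that for constant $p$ and accuracy, nearly linearly many records suffice for every bounded distribution (Theorem 4).

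## 2 Problem Setting

**Notations.** We write $[d]=\{1,\dots,d\}$. The space of symmetric $d\times d$ matrices is $\mathbb S^d$, with inner product $\langle U,V\rangle=\operatorname{tr}(UV)$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The trace of a linear operator on $\mathbb S^d$ is $\operatorname{Tr}$. For $S\subseteq[d]$, $x_S$ is a subvector and $\Gamma_S$ is a principal submatrix. We write $J_S(\Gamma)$ for $\Gamma_S^{-1}$ padded with zeros to size $d\times d$. The Bregman divergence of a convex function $F$ is

$$B_F(\Sigma,\Gamma)=F(\Sigma)-F(\Gamma)-\langle\nabla F(\Gamma),\Sigma-\Gamma\rangle .$$

The letters $c,C$ denote positive universal constants.

**Setup.** Let $d\ge2$, $p\in[1/d,1)$ and $\lambda\in(0,1/4]$. A random vector $X\in\mathbb R^d$ has an unknown second moment matrix $\Sigma=\mathbb E XX^T$ in

$$\mathcal K=\{\Gamma\in\mathbb S^d:\ \Gamma\succeq\lambda I,\ \ \Gamma_{jj}\le1\text{ for all }j\}.$$

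A mask $S$ contains each index independently with probability $p$, and is independent of $X$. The learner knows $p$ and $\lambda$, and receives $n$ independent copies of $(S,X_S)$. It outputs a possibly randomized imputer $f$, whose risk on a fresh record is

$$\mathcal R(f)=\frac1d\,\mathbb E\|X-f(S,X_S)\|^2 .$$

Every $\Gamma\succ0$ defines an imputer $m_\Gamma(S,x_S)=\Gamma J_S(\Gamma)x$, which depends on $x$ only through $x_S$. The oracle $m_\Sigma$ has the smallest risk among imputers that use a separate linear map for each of the $2^d$ masks. For centered Gaussian data it is optimal among all imputers. The excess risk is $\mathcal E(f)=\mathcal R(f)-\mathcal R(m_\Sigma)$.

Our algorithm needs only the following property of Gaussian vectors.

**Assumption 1.** For a known $\nu\ge2$, the vector $\xi=\Sigma^{-1/2}X$ satisfies

$$\operatorname{Var}(\xi^TU\xi)\le\nu\|U\|_F^2,\qquad \mathbb E\exp\big(\|\Pi\xi\|^2/(2\nu)\big)\le e^{\operatorname{rank}\Pi}$$

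for every $U\in\mathbb S^d$ and every orthogonal projection $\Pi$.

Centered Gaussians satisfy this with $\nu=2$. So does every linear image of independent standardized subgaussian variables, with $\nu$ depending only on the subgaussian constant. Throughout, we set

$$k=pd,\qquad \ell=\log\frac{2nd}{\lambda},\qquad \varepsilon_n=\min\Big\{1,\sqrt{\frac dn},\frac d{np}\Big\}.$$

## 3 From Imputation Error to Observed-Data Likelihood

The data distinguish two Gaussian models through the divergence

$$\mathrm{KL}_p(\Sigma\|\Gamma)=\mathbb E_S\,\mathrm{KL}\big(N(0,\Sigma_S)\,\|\,N(0,\Gamma_S)\big).$$

This divergence does not control relative error in the covariance. Let $v=d^{-1/2}(1,\dots,1)$, $\Gamma=I-(1-\lambda)vv^T$ and $\Sigma=I-(1-2\lambda)vv^T$. Their smallest eigenvalues differ by a factor of two. For $S\ne[d]$, however, $\Sigma_S$ and $\Gamma_S$ differ in at most one eigenvalue, which is at least $1/d$ and changes by at most $\lambda$. Hence $\mathrm{KL}_p(\Sigma\|\Gamma)\le(\lambda^2d^2+p^d)/4$. Telling the two models apart takes $\Omega(\min\{(\lambda d)^{-2},p^{-d}\})$ records.

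We therefore compare imputation error with $\mathrm{KL}_p$ directly. The following proposition is our first main result.

**Proposition 1 (Likelihood Controls Imputation).** *Let $\Sigma,\Gamma\succ0$ have diagonal entries at most one, and let $X$ have second moment matrix $\Sigma$. Then*

$$\mathcal E(m_\Gamma)\le\frac{96\log(1+d)}{pd}\,\mathrm{KL}_p(\Sigma\|\Gamma).$$

For a fixed mask no such inequality holds. The divergence depends on the block $S\times S$, whereas the imputer uses the block $S^c\times S$. Averaging over masks connects the two.

The proof, in Appendix C, uses the convex functions

$$\phi(\Gamma)=-\mathbb E_S\operatorname{tr}\big(\Gamma-\Gamma J_S(\Gamma)\Gamma\big),\qquad \psi(\Gamma)=-\mathbb E_S\log\det\Gamma_S .$$

Their Bregman divergences are $d\,\mathcal E(m_\Gamma)$ and $2\,\mathrm{KL}_p(\Sigma\|\Gamma)$, so it suffices to compare their Hessians. We first condition on a random half of the observed entries, which removes all large eigenvalues. We then move a missing index into the other half. This turns a cross-block term into an observed-block term, at a cost of order $1/p$.

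## 4 Mirror Descent with Exact Mask Averages

It remains to find $\Gamma$ with small $\mathrm{KL}_p(\Sigma\|\Gamma)$. The loss $\log\det\Gamma_S+x_S^T\Gamma_S^{-1}x_S$ is not convex in $\Gamma$. Nevertheless, the inner product of its expected gradient with $\Gamma-\Sigma$ equals

$$\|\Gamma_S^{-1/2}(\Gamma-\Sigma)_S\Gamma_S^{-1/2}\|_F^2\ge0 .$$

Algorithm 1 follows a clipped version of this gradient. Its regularizer combines $\psi$ with $\psi_0(\Gamma)=-\log\det\Gamma$.

If $n<d$, then $\varepsilon_n=1$ and filling in zeros attains this rate. For $n\ge d$, define

$$\bar r=3(k+\ell),\quad R=60\nu\bar r,\quad \eta=16\ell,\quad u=\min\{\sqrt{n/d},1/p\},\quad \beta=144\nu\eta Ru. \tag{1}$$

**Algorithm 1: Mirror Descent with Incomplete Records**

1. **input:** a function $\hat\psi$, equal to $\psi$ or to an approximation of it.
2. **init:** $\Gamma_0=I$, and $\Psi_t=t\hat\psi+\beta\psi_0$ for $t\ge0$.
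3. **for** $t=1,\dots,n$:
   - Receive $(S,x_S)$. Set $J=J_S(\Gamma_{t-1})$ and $s=x^TJx$.
   - Set $w=\min\{1,R/s\}$ if $|S|\le\bar r$, and $w=0$ otherwise.
   - Set $G_t=w\,(J-Jxx^TJ)$.
   - Update $\Gamma_t=\arg\min_{\Gamma\in\mathcal K}\{\eta\langle G_t,\Gamma\rangle+B_{\Psi_t}(\Gamma,\Gamma_{t-1})\}$.
4. **return** $m_{\Gamma_n}$.

**Theorem 1.** *Let $n\ge d$ and $\Sigma\in\mathcal K$, and let Assumption 1 hold. Algorithm 1 with $\hat\psi=\psi$ satisfies*

$$\mathbb E\,\mathrm{KL}_p(\Sigma\|\Gamma_n)\le C\nu^2\ell^3\,pd\,\varepsilon_n,\qquad \mathbb E\,\mathcal E(m_{\Gamma_n})\le C\nu^2\ell^4\,\varepsilon_n .$$

The proof, in Appendix D, tracks $B_{\Psi_t}(\Sigma,\Gamma_t)$. Each record adds one copy of $\psi$ to the regularizer, and the expected gradient step pays for this increase. The term $\beta\psi_0$ keeps steps small and absorbs the extra gradient noise that arises when $\Gamma_t$ underestimates a variance. As a result, the analysis never needs $\Gamma_t$ to be spectrally close to $\Sigma$.

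## 5 Simulating the Masks

Evaluating $\psi$ exactly requires a sum over $2^d$ masks. The learner can instead draw masks of its own, which uses no data. Let $S'_1,\dots,S'_N$ be independent masks, and set

$$\hat\psi(\Gamma)=-\frac1N\sum_{i=1}^N\log\det\Gamma_{S'_i}. \tag{2}$$

**Theorem 2.** *Both bounds of Theorem 1 hold, with a larger constant, when Algorithm 1 uses (2) with $N=\lceil Cn^2d^2\ell\rceil$. The updates can be computed to sufficient accuracy with $\operatorname{poly}(n,d,\log(\nu/\lambda))$ arithmetic operations.*

The Hessian of each term in (2) lies between zero and $\nabla^2\psi_0$. Sampling error is therefore bounded in the local norm, and $\lambda$ enters only through the logarithm of a covering number.

## 6 Optimality and Arbitrary Distributions

Each of the three terms in $\varepsilon_n$ is necessary, even when there are no small eigenvalues.

**Theorem 3.** *For every learner and every $n\ge1$, there is a centered Gaussian distribution with $\Sigma\succeq I/2$ and $\Sigma_{jj}\le1$ for which*

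$$\mathbb E\,\mathcal E(\hat f)\ge c\,(1-p)\,\varepsilon_n .$$

*If the learner receives complete training records, the same statement holds with lower bound $c\,p(1-p)\min\{1,d/n\}$.*

Together, Theorems 2 and 3 determine the Gaussian minimax rate up to a factor $O(\ell^4)$ whenever $p$ is bounded away from one. Up to logarithms, the number of records needed for a small excess risk $\epsilon$ is

$$\min\{d/\epsilon^2,\ d/(p\epsilon)\}.$$

At constant accuracy this is nearly linear in $d$, even if a typical record has only a few observed entries.

Near-linear sample complexity does not depend on Assumption 1 or on an eigenvalue bound. For singular $\Sigma$, we define the excess risk against the best imputer that is linear for each mask.

**Theorem 4.** *There is a learner such that, for every distribution on $[-1,1]^d$,*

$$\mathbb E\,\mathcal E(\hat f)\le C\log(2nd)\sqrt{\frac d{np}} .$$

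This learner hides a small fraction of the observed entries and uses them to aggregate all covariance models. It is not computationally efficient.

## 7 Related Work

Covariance estimation and regression with missing entries were analyzed by Loh and Wainwright (2012), Lounici (2014), and Cai and Zhang (2016). Their covariance bounds are additive, so inverting the estimate requires a sample size polynomial in $1/\lambda$. Conditional-mean imputation has been studied as a step within regression, with a known or structured covariance (Chandrasekher et al., 2020), or with constants that depend on its extreme eigenvalues (Risebrow and Berrett, 2026). To our knowledge, the minimax rate for imputation itself was not known for general covariances.

Le Morvan et al. (2020) and Ayme et al. (2022) study prediction of a label from incomplete inputs. They allow more general missingness, but their pattern-by-pattern bounds are exponential in $d$ for constant $p$. Kou et al. (2026) study classification when only the training inputs have erasures.

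Matrix completion bounds use low rank or small nuclear norm (Koltchinskii et al., 2011; Chatterjee, 2015). Hardt and Wootters (2014) obtain logarithmic dependence on the condition number for incoherent low-rank matrices. These results do not compete with the conditional mean of a general Gaussian. In imaging, Tachella et al. (2023) study identifiability from incomplete measurements. Hiding additional measurements during training, as we do for Theorem 4, appears in Yaman et al. (2020) and Daras et al. (2023).

Identities that express information as an *integral* of estimation error over a family of channels are classical (Ashikhmin et al., 2004; Verdú, 2010). Proposition 1 instead bounds the error at the observation rate $p$ itself. Passing from Hessians to Bregman divergences is the relative smoothness argument of Bauschke et al. (2017) and Lu et al. (2018). Lemma 2 is a standard type of Nyström bound (Gittens, 2011), related to the pinning lemma (Montanari, 2008). We prove it by the method of Ahlswede and Winter (2002).

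Algorithm 1 is related to recursive scoring for incomplete data (Titterington, 1984). Its analysis uses growing regularizers (Hazan et al., 2007) and local norms of barriers (Abernethy et al., 2008). The aggregation rule in Theorem 4 is a progressive mixture (Catoni, 2004).

## 8 Discussion and Future Work

We showed that learning to impute from incomplete Gaussian records costs only polylogarithmically in the condition number, both in samples and in time. The result has two main limitations.

**The Mask Distribution.** Our proof uses independence across entries. Some condition is necessary, because the correlation of two entries that are never observed together may not be identifiable. Our bounds also leave a gap of $1-p$ as $p$ approaches one.

**Arbitrary Distributions.** Theorem 4 removes both $\lambda$ and Assumption 1, at the price of a slower rate. We do not know whether $\varepsilon_n$ is attainable in that generality, or whether the dependence on $\log(1/\lambda)$ can be removed from Theorem 1.

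**Future Work.** Algorithm 1 solves a large convex program for every record. A natural next step is to find a cheaper update with the same guarantee. By Proposition 1, any estimator in $\mathcal K$ with a comparable bound on $\mathrm{KL}_p$ would suffice.

## Appendix A: Overview

Appendix B expresses our functions in terms of orthogonal projections. Appendix C proves Proposition 1. Appendix D proves Theorems 1 and 2, and Appendices E and F prove Theorems 3 and 4. The published results that we use are stated in Appendix G.

## Appendix B: Projections and Conditional Covariances

Fix $\Gamma\succ0$ and let $a_j=\Gamma^{1/2}e_j$, so that $\|a_j\|^2=\Gamma_{jj}$ and $\sum_ja_ja_j^T=\Gamma$. The matrix

$$P_S=\Gamma^{1/2}J_S(\Gamma)\Gamma^{1/2}$$

is the orthogonal projection onto $\operatorname{span}\{a_j:j\in S\}$. Define

$$\Gamma_{|S}=\Gamma-\Gamma J_S(\Gamma)\Gamma=\Gamma^{1/2}(I-P_S)\Gamma^{1/2}.$$

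The matrix $O=(a_j)_{j\in S}\,\Gamma_S^{-1/2}$ has orthonormal columns, and $P_S=OO^T$. Moreover, $O^T\Gamma^{-1/2}\Sigma\Gamma^{-1/2}O=\Gamma_S^{-1/2}\Sigma_S\Gamma_S^{-1/2}$. Thus the eigenvalues $\mu_1,\dots,\mu_{|S|}$ of $\Gamma_S^{-1}\Sigma_S$ are those of

$$M=P_S\Gamma^{-1/2}\Sigma\Gamma^{-1/2}P_S$$

on the range of $P_S$. With $h(z)=z-\log(1+z)$, define

$$D_S(\Sigma,\Gamma)=\sum_a h(\mu_a-1)=\operatorname{tr}h(M-P_S). \tag{3}$$

This is the Bregman divergence of $-\log\det\Gamma_S$, and it equals $2\,\mathrm{KL}(N(0,\Sigma_S)\|N(0,\Gamma_S))$. In particular, $B_\psi=2\,\mathrm{KL}_p$.

**Lemma 1.** *We have $B_\phi(\Sigma,\Gamma)=d\,\mathcal E(m_\Gamma)$. For $U=\Gamma^{1/2}\Delta\Gamma^{1/2}$, the Hessians at $\Gamma$ satisfy*

$$\nabla^2\phi[U,U]=2\,\mathbb E\sum_{j\notin S}\|P_S\Delta(I-P_S)a_j\|^2,$$

$$\nabla^2\psi[U,U]=\mathbb E\|P_S\Delta P_S\|_F^2,\qquad \nabla^2\psi_0[U,U]=\|\Delta\|_F^2 .$$

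*Proof.* Fix $S$, and write $J=J_S(\Gamma)$ and $W=I-\Gamma J$. Differentiation in direction $U$ gives $\dot J=-JUJ$ and $\dot W=-WUJ$. The first and second derivatives of $\Gamma_{|S}$ are therefore $WUW^T$ and $-2WUJUW^T$.

Since $\Gamma_{|S}=W\Gamma W^T$, we obtain

$$B_\phi(\Sigma,\Gamma)=\mathbb E\operatorname{tr}(W\Sigma W^T)-\mathbb E\operatorname{tr}\Sigma_{|S}.$$

The residual of $m_\Gamma$ is $WX$, which proves the first claim.

Next, $W\Gamma^{1/2}=\Gamma^{1/2}(I-P_S)$, so $\operatorname{tr}(WUJUW^T)=\|P_S\Delta(I-P_S)\Gamma^{1/2}\|_F^2$. The columns indexed by $S$ vanish, which gives the Hessian of $\phi$. The second derivative of $-\log\det\Gamma_S$ is $\operatorname{tr}(JUJU)=\|P_S\Delta P_S\|_F^2$, which gives the other two formulas. ∎

**Lemma 2.** *Let $(a_j)$ be finitely many vectors in $\mathbb R^d$ of norm at most one. Let $A$ contain each index independently with probability $\rho$, and let $P_A$ project onto $\operatorname{span}\{a_j:j\in A\}$. With $b_j=(I-P_A)a_j$,*

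$$\mathbb E\Big\|\sum_jb_jb_j^T\Big\|\le\frac{2\log(1+d)}\rho .$$

*Proof.* Let $\kappa$ denote the norm, and set $N_j=(\rho/2-\mathbb 1\{j\in A\})a_ja_j^T$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\mathbb Ee^{N_j}\preceq I$. Applying Fact 1 once for each $j$ gives $\mathbb E\operatorname{tr}\exp(\sum_jN_j)\le d$.

If $\kappa>0$, a top unit eigenvector $v$ of $\sum_jb_jb_j^T$ is orthogonal to every $a_j$ with $j\in A$. Hence $v^T(\sum_jN_j)v=\rho\kappa/2$. In all cases, $e^{\rho\kappa/2}\le1+\operatorname{tr}\exp(\sum_jN_j)$. Jensen's inequality completes the proof. ∎

## Appendix C: Proof of Proposition 1

Fix $\Gamma\succ0$ with diagonal at most one, and fix $\Delta\in\mathbb S^d$. Write $L=\log(1+d)$ and $F(S)=\|P_S\Delta P_S\|_F^2$. The function $F$ is nondecreasing in $S$.

Obtain $A$ by keeping each element of $S$ independently with probability $1/2$. Each index then lies, independently of the others, in $A$, $S\setminus A$ or $S^c$, with probabilities $p/2$, $p/2$ and $1-p$. Set $b_j=(I-P_A)a_j$. Since $A\subseteq S$, we have $(I-P_S)a_j=b_j-P_Sb_j$. By Lemma 1,

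$$\nabla^2\phi[U,U]\le4\,\mathbb E\sum_{j\notin S}\|P_S\Delta P_Sb_j\|^2+4\,\mathbb E\sum_{j\notin S}\|P_S\Delta b_j\|^2 . \tag{4}$$

*The first sum.* It is at most $\|\sum_jb_jb_j^T\|\,F(S)=\|\Gamma_{|A}\|\,F(S)$. The norm $\|\Gamma_{|A}\|$ is nonincreasing in $A$, so its conditional expectation given $S$ is nonincreasing in $S$. Fact 2, followed by Lemma 2 with $\rho=p/2$, gives

$$\mathbb E\sum_{j\notin S}\|P_S\Delta P_Sb_j\|^2\le\mathbb E\|\Gamma_{|A}\|\cdot\mathbb EF(S)\le\frac{4L}p\,\mathbb EF(S).$$

*The second sum.* Define $q_j(A,S)=\|P_S\Delta P_Sb_j\|^2$. The vector $b_j$ lies in the range of $P_{S\cup\{j\}}$, and $P_S\preceq P_{S\cup\{j\}}$. Therefore

$$\|P_S\Delta b_j\|^2\le q_j(A,S\cup\{j\}).$$

Moving $j$ from $S^c$ to $S\setminus A$ leaves $A$ unchanged. By independence across indices,

$$\mathbb E\big[\mathbb 1\{j\notin S\}\,q_j(A,S\cup\{j\})\big]=\frac{1-p}{p/2}\,\mathbb E\big[\mathbb 1\{j\in S\setminus A\}\,q_j(A,S)\big].$$

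Summing over $j$ yields

$$\mathbb E\sum_{j\notin S}\|P_S\Delta b_j\|^2\le\frac2p\,\mathbb E\Big[\Big\|\sum_{j\in S}b_jb_j^T\Big\|F(S)\Big]\le\frac{8L}p\,\mathbb EF(S).$$

In the last step we conditioned on $S$ and applied Lemma 2 to $(a_j)_{j\in S}$ with $\rho=1/2$.

Substituting both bounds into (4) gives $\nabla^2\phi\preceq(48L/p)\nabla^2\psi$. Thus $(48L/p)\psi-\phi$ is convex on the convex set of positive definite matrices with diagonal at most one. Its Bregman divergence is nonnegative, so

$$d\,\mathcal E(m_\Gamma)=B_\phi(\Sigma,\Gamma)\le\frac{48L}pB_\psi(\Sigma,\Gamma)=\frac{96L}p\mathrm{KL}_p(\Sigma\|\Gamma).\qquad∎$$

## Appendix D: Analysis of Algorithm 1

Fix a round $t$ and write $\Gamma=\Gamma_{t-1}$ and $G=G_t$. All projections are computed from $\Gamma$. Define operators on $\mathbb S^d$ by

$$\mathcal F_S(\Delta)=P_S\Delta P_S,\qquad\mathcal F=\mathbb E_S\mathcal F_S,\qquad\mathcal H=t\hat{\mathcal F}+\beta\,\mathrm{Id}.$$

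Here $\hat{\mathcal F}$ averages $\mathcal F_S$ over the masks that define $\hat\psi$. Each $\mathcal F_S$ is an orthogonal projection of rank $|S|(|S|+1)/2$. The operator $\mathcal H$ does not depend on the current record.

For that record, let $y=P_S\Gamma^{-1/2}X$. Then

$$s=\|y\|^2,\qquad\mathbb E[yy^T\mid S]=M,\qquad g:=\Gamma^{1/2}G\Gamma^{1/2}=w(P_S-yy^T).$$

The definition of $w$ gives $\|g\|_F^2\le w^2(|S|+s^2)\le2R^2$.

### D.1 Stability of the Update

**Lemma 3.** *For every $\Gamma'\succ0$,*

$$\eta\langle G,\Gamma-\Gamma'\rangle-B_{\Psi_t}(\Gamma',\Gamma)\le\eta^2\langle g,\mathcal H^{-1}g\rangle .$$

*Proof.* Write $\Gamma'=\Gamma^{1/2}(I+\Delta)\Gamma^{1/2}$, and denote the left side by $\Xi(\Delta)$. This function is concave and vanishes at zero. We have $h(z)\ge z^2/4$ for $|z|\le1/2$. For $\|\Delta\|_F\le1/2$, equation (3) therefore gives

$$\Xi(\Delta)\le-\eta\langle g,\Delta\rangle-\tfrac14\langle\Delta,\mathcal H\Delta\rangle\le\eta^2\langle g,\mathcal H^{-1}g\rangle .$$

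On the sphere $\|\Delta\|_F=1/2$, the middle expression is at most $\eta R/\sqrt2-\beta/16\le0$. By concavity, $\Xi\le0$ outside this sphere. ∎

### D.2 The Effect of One Record

**Lemma 4.** *Fix $\Gamma,\Sigma\in\mathcal K$ and a mask with $r=|S|\le\bar r$. There is $\omega\ge0$ such that, with expectations over $X$,*

1. $D_S(\Sigma,\Gamma)\le4\ell\omega$,
2. $\mathbb E\langle G,\Gamma-\Sigma\rangle\ge\omega/2-2\nu e^{-21\ell}$,
3. $\mathbb E\langle g,\mathcal H^{-1}g\rangle\le2\nu\operatorname{Tr}(\mathcal H^{-1}\mathcal F_S)+36\nu R\,\omega/\beta$.

*Proof.* For $r=0$, take $\omega=0$. Otherwise, note that $\mu_a\in[\lambda/d,d/\lambda]$, because both matrices lie between $\lambda I$ and $dI$. In an eigenbasis of $M$, write $y_a=\sqrt{\mu_a}\,\xi_a$. The variables $\xi_1,\dots,\xi_r$ are coordinates of $\Sigma^{-1/2}X$ along orthonormal directions, so Assumption 1 applies to them. Set

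$$\tau=\sum_a\mu_a,\qquad\chi=\sum_a(\mu_a-1)^2,\qquad Z=\sum_a(1-\mu_a)(1-\mu_a\xi_a^2).$$

Then $\langle G,\Gamma-\Sigma\rangle=wZ$, $\mathbb Es=\tau$, $\mathbb EZ=\chi$ and $\operatorname{Var}Z\le\nu\mu_{\max}^2\chi$.

**Case 1: $\tau\le R/(18\nu)$.** Take $\omega=\chi$.

*Claim (1).* If $\mu_a\ge1/2$, then $h(\mu_a-1)\le(\mu_a-1)^2$. Otherwise $h(\mu_a-1)\le\ell\le4\ell(\mu_a-1)^2$.

*Claim (2).* By Cauchy–Schwarz,

$$|\mathbb E(1-w)Z|\le\sqrt{\mathbb P(s>R)\,\mathbb EZ^2}.$$

If $\mu_{\max}>2$, then $\mu_{\max}^2\le4\chi$, so $\mathbb EZ^2\le(1+4\nu)\chi^2\le4.5\nu\chi^2$. Markov's inequality gives $\mathbb P(s>R)\le1/(18\nu)$. The right side is thus at most $\chi/2$.

If $\mu_{\max}\le2$, then $\mathbb EZ^2\le(\chi+2\nu)^2$. Assumption 1 gives

$$\mathbb P(s>R)\le\mathbb P\Big(\sum_a\xi_a^2>R/2\Big)\le e^{r-R/(4\nu)}\le e^{-42\ell}.$$

The right side is now at most $\chi/2+2\nu e^{-21\ell}$.

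*Claim (3).* Let $\mathcal C$ be the covariance operator of $yy^T$. Since $w\le1$ and $\|P_S-M\|_F^2=\chi$,

$$\mathbb E\langle g,\mathcal H^{-1}g\rangle\le\chi/\beta+\operatorname{Tr}(\mathcal H^{-1}\mathcal C).$$

By Assumption 1, $\mathcal C$ is at most $\nu$ times the operator $\Delta\mapsto M\Delta M$. That operator is supported on the range of $\mathcal F_S$, where its eigenvalues are

$$\mu_a\mu_b\le2+(\mu_a-1)^2+(\mu_b-1)^2,\qquad a\le b .$$

Hence $\mathcal C\preceq2\nu\mathcal F_S+\mathcal N$ for some $\mathcal N\succeq0$ of trace $\nu(r+1)\chi$. The claim follows from $\mathcal H\succeq\beta\,\mathrm{Id}$ and $1+\nu(r+1)\le R$.

**Case 2: $\tau>R/(18\nu)$.** Take $\omega=\tau$, and note that $\tau>r$. Claim (1) follows from $D_S\le\tau+r\ell$. Claim (3) follows from $\|g\|_F^2\le2R^2\le36\nu R\tau$.

For Claim (2), write $Z=Q-s-\tau+r$, where $Q=\sum_a\mu_a^2\xi_a^2$. Assumption 1 gives $\operatorname{Var}Q\le\nu(\mathbb EQ)^2$ and $\operatorname{Var}s\le\nu\tau^2$. Thus $\mathbb E[Qs]\le(1+\nu)\tau\,\mathbb EQ\le1.5\nu\tau\,\mathbb EQ$. Using Cauchy–Schwarz, $1/w\le1+s/R$ and $\mathbb EQ\ge\tau^2/r$, we get

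$$\mathbb E[wQ]\ge\frac{(\mathbb EQ)^2}{\mathbb E[Q/w]}\ge\frac{\tau^2/r}{1+1.5\nu\tau/R}\ge\frac{R\tau}{19.5\,\nu r}\ge3\tau .$$

Therefore $\mathbb E[wZ]\ge\mathbb E[wQ]-2\tau\ge\tau$. ∎

### D.3 Proof of Theorem 1

We prove the bounds for $\hat\psi=\psi$ and, at the same time, for any fixed function of the form (2) that satisfies

$$-\tfrac1n\nabla^2\psi_0\preceq\nabla^2\hat\psi-\nabla^2\psi\preceq\tfrac1n\nabla^2\psi_0\quad\text{on }\mathcal K . \tag{5}$$

Condition (5) implies $|B_{\hat\psi}-B_\psi|\le B_{\psi_0}/n$ on $\mathcal K\times\mathcal K$. It also implies $\mathcal H\succeq t\mathcal F$, since $\beta\ge1$. As $\operatorname{Tr}\mathcal F\le(k^2+2k)/2\le2k^2$, we obtain

$$\operatorname{Tr}(\mathcal H^{-1}\mathcal F)\le\min\{d^2/t,\ 2k^2/\beta\}. \tag{6}$$

Let $V_t=B_{\Psi_t}(\Sigma,\Gamma_t)$. First-order optimality of the update and the three-point identity for Bregman divergences give

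$$\eta\langle G,\Gamma_t-\Sigma\rangle\le B_{\Psi_t}(\Sigma,\Gamma)-V_t-B_{\Psi_t}(\Gamma_t,\Gamma).$$

Since $B_{\psi_0}(\Sigma,\Gamma)\le V_{t-1}$, we also have

$$B_{\Psi_t}(\Sigma,\Gamma)=V_{t-1}+B_{\hat\psi}(\Sigma,\Gamma)\le(1+\tfrac1n)V_{t-1}+\mathbb E_SD_S(\Sigma,\Gamma).$$

Combining these with Lemma 3 yields

$$V_t\le(1+\tfrac1n)V_{t-1}+\mathbb E_SD_S(\Sigma,\Gamma)-\eta\langle G,\Gamma-\Sigma\rangle+\eta^2\langle g,\mathcal H^{-1}g\rangle . \tag{7}$$

Take the expectation over the current record, and group the last three terms by mask.

For $|S|\le\bar r$, apply Lemma 4. By (1), the coefficient of $\omega$ is

$$4\ell-\eta/2+36\nu R\eta^2/\beta\le4\ell-8\ell+4\ell=0 .$$

Such a mask therefore contributes at most $2\nu\eta^2\operatorname{Tr}(\mathcal H^{-1}\mathcal F_S)+\nu e^{-\ell}$.

For $|S|>\bar r$, we have $G=0$ and $D_S\le d(d/\lambda+\ell)\le e^{2\ell}$. These masks have total probability at most $e^{(e-1)k-\bar r}\le e^{-3\ell}$.

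Using (6), we conclude that

$$\mathbb EV_t\le(1+\tfrac1n)\,\mathbb EV_{t-1}+2\nu\eta^2\min\{d^2/t,\ 2k^2/\beta\}+\nu/n .$$

Initially, $V_0=\beta(\operatorname{tr}\Sigma-d-\log\det\Sigma)\le\beta d\ell$. Since $\sum_{t\le n}1/t\le\ell$,

$$\mathbb EV_n\le e\Big(\beta d\ell+\nu+2\nu\eta^2\min\{d^2\ell,\ 2nk^2/\beta\}\Big).$$

We have $ku\le\beta\le C\nu^2\ell^2ku$. If $u=1/p$, then $d^2=kdu$. If $u=\sqrt{n/d}$, then $nk^2/\beta\le kdu$. In both cases,

$$\mathbb EV_n\le C\nu^2\ell^3kdu .$$

Finally, $nB_\psi(\Sigma,\Gamma_n)\le nB_{\hat\psi}(\Sigma,\Gamma_n)+B_{\psi_0}(\Sigma,\Gamma_n)\le V_n$, and $du/n=\varepsilon_n$. This proves the bound on $\mathrm{KL}_p$. Proposition 1 then gives the bound on the excess risk. ∎

### D.4 Proof of Theorem 2

*Simulated masks.* For each $S$, consider the function $(\Gamma,\Delta)\mapsto\|P_S\Delta P_S\|_F^2$ on $\mathcal K\times\{\|\Delta\|_F=1\}$. It takes values in $[0,1]$. It is $(2d/\lambda)^C$-Lipschitz, because $\Gamma^{1/2}$ and $J_S(\Gamma)$ have Lipschitz constants at most $\lambda^{-1/2}$ and $\lambda^{-2}$ on $\mathcal K$.

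A net of $\exp(Cd^2\ell)$ points thus approximates all these functions within $1/(4n)$. At each point of the net, Hoeffding's inequality bounds the probability of a sampling error above $1/(2n)$ by $2\exp(-N/(2n^2))$. By Lemma 1 and a union bound, (5) holds with probability at least $1-e^{-3\ell}$.

On this event, Appendix D.3 applies conditionally on the simulated masks. On its complement we use $B_\psi\le e^{2\ell}$, which adds at most $1/n$ to $\mathbb EB_\psi$.

*Inexact updates.* Each update minimizes an explicit convex function over $\mathcal K$. The objective is $\beta/d^2$-strongly convex and is bounded by a polynomial in $n,d,\nu,1/\lambda$. The set $\mathcal K$ has Frobenius diameter at most $2d$ and contains the ball of radius $1/4$ around $I/2$.

The ellipsoid method therefore finds, in the stated time, a point of $\mathcal K$ within distance $\lambda^2/(2nd(n+\beta))$ of the minimizer. The function $B_{\Psi_t}(\Sigma,\cdot)$ is $2d(n+\beta)/\lambda^2$-Lipschitz on $\mathcal K$. Using this point adds at most $1/n$ to (7), which changes only the constant. ∎

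## Appendix E: Proof of Theorem 3

Fix an integer $m\in[k/3,d/2]$. Let $Y\sim N(0,I_m)$, and set

$$X_j=(\theta_j^TY+\zeta_j)/\sqrt2,$$

where the $\zeta_j$ are independent standard Gaussians. If all $\|\theta_j\|\le1$, then $\Sigma\succeq I/2$ and $\Sigma_{jj}\le1$.

For each $a\in[m]$, designate $b=\lfloor d/(2m)\rfloor\ge d/(4m)$ coordinates as *anchors*, with $\theta_j=e_a$. At least $d/2$ coordinates remain. For these, draw all entries of $\theta_j$ independently from the density $\sqrt m\cos^2(\pi\sqrt m\,z/2)$ on $|z|\le m^{-1/2}$. The prior Fisher information of each such vector has trace $\pi^2m^2$.

Fix a coordinate $j$ that is not an anchor, and reveal every $\theta_i$ with $i\ne j$ to the learner. The quantities

$$\bar Y=\mathbb E[Y\mid S,X_{S\setminus\{j\}}],\qquad T=\operatorname{Cov}(Y\mid S,X_{S\setminus\{j\}})$$

do not depend on $\theta_j$.

*From imputation to estimation.* For Gaussian data, $\mathcal E(f)=d^{-1}\mathbb E\|f-m_\Sigma\|^2$. If $j$ is missing from the test record, the oracle predicts $\theta_j^T\bar Y/\sqrt2$, and that record carries no information about $\theta_j$. The Bayes rule thus replaces $\theta_j$ by its posterior mean $\hat\theta_j$.

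Each factor has an observed anchor with probability

$$1-(1-p)^b\ge\tfrac12\min\{1,pb\}\ge k/(8m).$$

One anchor explains half of the variance of its factor. Conditioning on more entries increases the second moment of the conditional mean, so $\mathbb E\bar Y\bar Y^T\succeq\frac k{16m}I$. Coordinate $j$ therefore contributes at least

$$\frac{1-p}2\cdot\frac k{16m}\,\mathbb E\|\hat\theta_j-\theta_j\|^2 \tag{8}$$

to the prior average of $d\,\mathbb E\,\mathcal E(\hat f)$.

*Fisher information.* A training record is informative about $\theta_j$ only if $j\in S$. Given its other observed entries, $\sqrt2X_j$ is then Gaussian, with mean $\theta_j^T\bar Y$ and variance $v=1+\theta_j^TT\theta_j\ge1$. We have $0\preceq T\preceq I$ and $\operatorname{rank}(I-T)\le|S\setminus\{j\}|$. Given $S$, the trace of the Fisher information is therefore

$$\frac{\operatorname{tr}(I-T)}v+\frac{2\|T\theta_j\|^2}{v^2}\le\min\{|S\setminus\{j\}|,m\}+2 . \tag{9}$$

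Averaging over masks gives at most $p(k+2)\le3pk$ per record. By Fact 3,

$$\mathbb E\|\hat\theta_j-\theta_j\|^2\ge\frac{m^2}{3npk+\pi^2m^2}.$$

Summing (8) over the coordinates that are not anchors, the Bayes excess risk is at least

$$\frac{1-p}{640}\cdot\frac{km}{npk+m^2}\ge\frac{1-p}{1280}\min\Big\{\frac m{np},\frac km\Big\}.$$

Let $m_0=k\max\{1,\sqrt{n/d}\}$ and choose $m=\min\{\lfloor d/2\rfloor,\lceil m_0\rceil\}$. Then $\min\{d/3,m_0\}\le m\le2m_0$, so this choice is admissible, and

$$\frac km\ge\frac12\min\Big\{1,\sqrt{\frac dn}\Big\},\qquad\frac m{np}\ge\min\Big\{\frac d{3np},\sqrt{\frac dn}\Big\}.$$

This proves the first claim.

With complete training records, (9) is at most $3m$. The same argument gives the lower bound $(1-p)k/(64(3n+\pi^2m))$. Taking $m=\lfloor d/2\rfloor$ proves the second claim. ∎

## Appendix F: Proof of Theorem 4

Let $\delta=\sqrt{d/(np)}$. If $\delta>1/2$, filling in zeros suffices, so assume $\delta\le1/2$. For singular $\Sigma$, define $\Sigma_{|S}$ by the projection formula of Appendix B. Its trace is the smallest total squared error of a linear imputer on mask $S$.

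*The learner.* Treat the test record as record $n+1$. Move each observed entry of each record into a validation set $\mathcal V$, independently with probability $\delta$. Let $A_i$ be the remaining mask of record $i$, and let $\mathcal U=\{(i,j):j\notin A_i\}$.

Each $\Gamma\succ0$ gives a prediction $m_\Gamma(A_i,X_{i,A_i})_j$ for every $(i,j)\in\mathcal U$. Clip these predictions to $[-1,1]$ and round them down to multiples of $1/n$. Let $\mathcal P$ be the resulting finite set of prediction vectors.

By Cramer's rule, comparing one prediction with one grid point amounts to finding the sign of a polynomial in $\Gamma$ of degree at most $d$. There are at most $(n+1)d(2n+1)$ such polynomials. Fact 4 gives $\log|\mathcal P|\le Cd^2\log(2nd)$.

Order $\mathcal V$ uniformly at random and let $v=|\mathcal V|$. For $t=0,\dots,v$, let $\hat z_t$ be the exponentially weighted average of $\mathcal P$ after the first $t$ validation entries, as in Fact 5. Fill in the missing entries with the average of $\hat z_0,\dots,\hat z_v$, and copy the observed entries.

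*Aggregation error.* Condition on all $X_i$ and $A_i$, which fixes $\mathcal U$ and $\mathcal P$. Each element of $\mathcal U$ belongs to $\mathcal V$ independently with probability $q=\delta p/(1-p+\delta p)\ge\delta p$.

Given $v<|\mathcal U|$, append a uniformly chosen missing entry to the ordered validation set. The result is a uniformly random sequence of $v+1$ distinct elements of $\mathcal U$. Hence $\hat z_t$ has the same expected loss on the last element as on element $t+1$. By convexity and Fact 5, for every $z\in\mathcal P$, the expected loss on the missing entry is at most

$$\frac{L(z)}{|\mathcal U|}+\frac{8\log|\mathcal P|}{v+1},$$

where $L(z)$ is the total squared error of $z$ on $\mathcal U$. Since $\mathbb E[|\mathcal U|/(v+1)]\le1/q$, the expected total error is at most $L(z)+8\log|\mathcal P|/(\delta p)$.

Choose $z$ from $\Gamma=\Sigma+\gamma I$ and remove the conditioning. Clipping cannot increase the loss, and rounding adds at most $4/n$ per entry. Before these operations, the expected error on mask $A$ is at most $\operatorname{tr}(\Sigma+\gamma I)_{|A}$, which decreases to $\operatorname{tr}\Sigma_{|A}$ as $\gamma\to0$. The procedure treats all records symmetrically, so

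$$\mathbb E\,\mathcal R(\hat f)\le\frac1d\,\mathbb E\operatorname{tr}\Sigma_{|A}+\frac4n+\frac{Cd\log(2nd)}{\delta np}, \tag{10}$$

where $A$ is the thinned version of $S$.

*The cost of hiding entries.* The matrix $\Sigma_{|A}-\Sigma_{|S}$ lies between $0$ and $\Sigma_{|A}$, and has rank at most $|S\setminus A|$. Its expected trace is therefore at most

$$\sum_j\delta p\,\mathbb E\big[\|\Sigma_{|A}\|\ \big|\ j\in S\setminus A\big]\le\delta pd\Big(1+\frac{4\log(1+d)}p\Big).$$

Here the $j$th column of $\Sigma^{1/2}$ contributes at most one to the norm, and Lemma 2 applies to the other columns with $\rho=p(1-\delta)\ge p/2$. Dividing by $d$ and combining with (10) proves the theorem. ∎

## Appendix G: Useful Results

**Fact 1 (Golden–Thompson inequality).** For symmetric $U,V$, we have $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$.

**Fact 2 (Harris's inequality).** Suppose that $S$ contains indices independently. If $F$ is nondecreasing and $F'$ is nonincreasing, then $\mathbb E[F(S)F'(S)]\le\mathbb EF(S)\,\mathbb EF'(S)$.

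**Fact 3 (van Trees inequality; Gill and Levit, 1995).** Let $\theta\in\mathbb R^m$ have a continuously differentiable prior density on a box, vanishing on its boundary, with Fisher information $\mathcal I_0$. Suppose the data follow a smooth model with Fisher information $\mathcal I(\theta)$. Every estimator satisfies

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{m^2}{\mathbb E\operatorname{tr}\mathcal I(\theta)+\operatorname{tr}\mathcal I_0}.$$

**Fact 4 (Warren's bound; see Goldberg and Jerrum, 1995).** A family of $a$ real polynomials of degree at most $D$ in $b\le a$ variables takes at most $(8eDa/b)^b$ sign patterns in $\{-1,0,1\}^a$.

**Fact 5 (Cesa-Bianchi and Lugosi, 2006, Section 3.3).** Let a finite set $\mathcal P$ of experts predict outcomes in $[-1,1]$ with values in $[-1,1]$. Average the experts with weights proportional to $\exp(-\tfrac18\cdot\text{past squared loss})$. On every sequence, the cumulative squared loss of this average exceeds that of the best expert by at most $8\log|\mathcal P|$.
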